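# Sparse Sinkhorn predictions can be slow to compute: the $1/K$ residual bound of iPiano is nearly sharp in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Ecoto and Chambaz predict $N$ binary labels from $M$ labelled examples by minimizing a Sinkhorn divergence plus an $\ell^1$ term. They show that the smallest squared proximal residual among the first $K$ iterates of full-batch iPiano is $O(1/K)$. We determine how much room this bound leaves.

For every large $K$, we build a data set in $\mathbb R^3$, of size polylogarithmic in $K$, on which the squared residual stays above $1/(K\log^{14}K)$ for $K$ iterations. Here iPiano has constant parameters and starts from a constant vector matched to the $\ell^1$ term, and the entropic regularization $\gamma$ is of order $1/\log K$. For each $\varepsilon>0$ and each sufficiently small fixed $\gamma$, the construction gives $K^{-1-\varepsilon}$. Conversely, for all data and all $\gamma$, the smallest squared residual is at most $\exp(O((M+N)^4))/K^2$, provided the step size is admissible with a fixed margin. Polylogarithmic size is therefore necessary. We also prove that finding an approximate critical point is CLS-hard when $\gamma$ is part of the input and the accuracy is written in binary.

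The lower bounds rest on one construction, which makes the criterion imitate any sum of small quartic polynomials in the differences between predictions.

**Keywords.** CLS-hardness, fewnomials, iPiano, lower bound, optimal transport, proximal residual, Sinkhorn divergence

## 1 Introduction

By a sparse Sinkhorn prediction we mean a critical point of the criterion of (Nguyen et al., 2024). That criterion attaches a number $\theta_n\in[0,1]$ to each unlabelled example, compares the resulting point cloud with the labelled one through a Sinkhorn divergence (Feydy et al., 2019), and adds an $\ell^1$ penalty or constraint. Its authors minimize it with iPiano (Ochs et al., 2014). They prove that the divergence has a Lipschitz gradient and that the criterion is definable in an o-minimal structure. They deduce that the iterates converge and that the smallest squared residual is $O(1/K)$.

There is good reason to hope for more, because this rate uses smoothness alone. For a single definable function, (Josz, 2023) shows that gradient descent with bounded trajectories and small constant steps has a smallest squared gradient of order $o(1/K^2)$. Moreover, the criterion is very special: the labels are binary, the weights are uniform, and each point moves along one coordinate.

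The classical lower bounds do not settle the matter. The rate $1/K$ is essentially sharp for general smooth functions (Cartis et al., 2010; Carmon et al., 2020). However, those functions are designed freely, with at least of order $K$ interpolation pieces or variables. Exponentially long descents are known for Nesterov's Chebyshev–Rosenbrock polynomial (Jarre, 2013) and for $k$-means (Vattani, 2011). For the Sinkhorn divergence itself, (Hardion and Lacombe, 2026) obtain rates for the gradient flow between Gaussian laws. We know of no published lower bound for the criterion of (Nguyen et al., 2024).

We show that the exponent of $1/K$ cannot be improved uniformly over the data, even among data sets in $\mathbb R^3$ with polylogarithmically many points. For data of fixed size, the rate improves to $1/K^2$, with a constant that depends neither on the covariates nor on the regularization. Our main tool is an embedding theorem, which also transfers to the criterion the hardness of quadratic programming (Fearnley et al., 2024; Ghosh and Hollender, 2024).

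Section 2 fixes the notation and states the results. Section 3 proves the embedding theorem. Sections 4 and 5 apply it to iPiano and to arbitrary algorithms. Section 6 discusses the scope of the results. Appendix A contains the proofs of three lemmas and of the upper bound.

## 2 Criterion and computational challenge

### 2.1 Presentation of the criterion and of the algorithm

A data set consists of couples $(x_m,y_m)$, $m\in[\![M]\!]$, with $y_m\in\{0,1\}$, and of covariates $x'_n$, $n\in[\![N]\!]$, where $M,N\ge2$. Covariates are compared through a dissimilarity $\mathrm{dis}$. In a *data set in $\mathbb R^3$*, $\mathrm{dis}$ is the Euclidean distance. For $\theta\in\mathbb R^N$, we write $\bar\theta$ for the mean of its entries, $\Pi\theta:=\theta-\bar\theta\mathbf 1$ and $\|\theta\|_{\rm var}:=\max_n\theta_n-\min_n\theta_n$. The norm $\|\cdot\|$ is Euclidean.

A *coupling* is a nonnegative matrix of total mass 1 with uniform marginals. For $\gamma>0$, let $\mathcal W_\gamma(C)$ be the minimum of $\sum P_{ij}(C_{ij}+\gamma\log P_{ij})$ over couplings $P$. Set
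$$C(\theta)_{mn}:=\mathrm{dis}(x_m,x'_n)^2+(y_m-\theta_n)^2,\qquad C'(\theta)_{nn'}:=\mathrm{dis}(x'_n,x'_{n'})^2+(\theta_n-\theta_{n'})^2 .$$
Up to an additive constant, the criterion is
$$F:=f+g_\tau,\qquad f(\theta):=\mathcal W_\gamma(C(\theta))-\tfrac12\mathcal W_\gamma(C'(\theta)).$$
The function $g_\tau$ is $+\infty$ outside $[0,1]^N$. On the cube, it is either the *penalty* $\tau\|\theta\|_1$ or the *constraint*, equal to $0$ if $\|\theta\|_1\le\tau$ and to $+\infty$ otherwise. Its domain $\mathcal D$ is a polytope. If $\widehat P_\theta$ and $\widehat Q_\theta$ are the optimal couplings for $C(\theta)$ and $C'(\theta)$, then (Nguyen et al., 2024, equation (8))
$$\nabla f(\theta)=-2\widehat P_\theta^\top y+(\widehat Q_\theta+\widehat Q_\theta^\top)\theta. \tag{1}$$

Given $\alpha>0$, $\beta\in[0,1)$ and $\theta^{-1}=\theta^0\in\mathcal D$, the iPiano iterates and the proximal residual are
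$$\theta^{k+1}:=\mathrm{Prox}_{\alpha g_\tau}\big(\theta^k-\alpha\nabla f(\theta^k)+\beta(\theta^k-\theta^{k-1})\big),\qquad r(\theta):=\theta-\mathrm{Prox}_{\alpha g_\tau}(\theta-\alpha\nabla f(\theta)).$$
Let $L$ be a Lipschitz constant of $\nabla f$ on the cube. We call $(\alpha,\beta)$ *admissible* if the margin $\omega:=1-\beta-\alpha L/2$ is positive. Put $d_k:=\|\theta^k-\theta^{k-1}\|$ and $H_k:=F(\theta^k)+\beta d_k^2/(2\alpha)$. The following lemma collects standard facts in the form we need, and is proved in Section A.1.

**Lemma 1.** *The function $f$ is analytic and varies by at most 2 on the cube. One may take $L=(2+8/\gamma)/N$. If $(\alpha,\beta)$ is admissible, then*
$$H_{k+1}\le H_k-\frac{\omega}{\alpha}d_{k+1}^2,\qquad \|r(\theta^k)\|\le d_{k+1}+\beta d_k, \tag{2}$$
*and $F\le F(\theta^0)$ on the whole polygonal line through the iterates.*

Summing (2) gives the rate under study:
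$$\min_{k\le K}\|r(\theta^k)\|^2\le\frac{4\alpha\,(F(\theta^0)-\min F)}{\omega K}. \tag{3}$$

### 2.2 The challenge and three answers

Can (3) be improved? The first theorem shows that its exponent cannot.

**Theorem 1.** *Fix $\alpha>0$, $\beta\in[0,1)$ and $\kappa\in(0,1/2]$. Let $g_\tau$ be the constraint with $\tau=\kappa N$ or, if $\kappa<1/2$, the penalty with $\tau=(1-2\kappa)/N$. Start iPiano from $\theta^0=\kappa\mathbf 1$.*

*(a) For every large $K$, there are $\gamma\asymp1/\log K$ and a data set in $\mathbb R^3$, with $N=O(\log K)$ and $M=O(\log^4K)$, such that*
$$\min_{k\le K}\|r(\theta^k)\|^2\ge\frac1{K\log^{14}K}.$$

*(b) For every $\varepsilon>0$, there is $\gamma(\varepsilon)>0$ with the following property. For each fixed $\gamma\le\gamma(\varepsilon)$ and every large $K$, there is a data set in $\mathbb R^3$, with $N=O(\log K)$ and $M=O(\log^2K)$, such that*
$$\min_{k\le K}\|r(\theta^k)\|^2\ge K^{-1-\varepsilon}.$$

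*In both cases, $\omega\ge(1-\beta)/2$, $F(\theta^0)-\min F\le3$, the covariates have norm $O(\log^4K)$, and the trajectory has length $\sum_kd_k\ge2^{\Omega(N)}$. Implied constants may depend on the fixed parameters.*

On these data sets, the right-hand side of (3) is at most $24\alpha/((1-\beta)K)$. Thus (a) matches (3) up to logarithms. By (2), the lower bounds also hold, up to a factor 4, for the larger of any two consecutive squared steps.

The data must grow with $K$, as the second theorem shows.

**Theorem 2.** *There is an absolute constant $c$ such that, for every data set and dissimilarity, all $\gamma,\tau>0$, either form of $g_\tau$, every $\theta^0\in\mathcal D$, every admissible $(\alpha,\beta)$ and every $K\ge1$,*
$$\min_{k\le K}\max\big\{\|r(\theta^k)\|^2,\ \|\theta^{k+1}-\theta^k\|^2\big\}\le\frac{\exp\big(c(M+N)^4\big)}{\omega^2K^2}.$$

At a fixed margin, keeping the squared residual above $K^{-3/2}$ for $K$ iterations therefore requires $M+N\gtrsim(\log K)^{1/4}$. Together, Theorems 1 and 2 show that the smallest data sets on which (3) is sharp up to logarithms have size $(\log K)^{\Theta(1)}$. The exponent 2 in Theorem 2 is optimal already for $M=N=2$ (Section A.4.3).

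The third theorem concerns all algorithms. Recall that the class CLS of search problems equals $\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2022).

**Theorem 3.** *Let $g_\tau$ be the constraint with $\tau=1/4$, and define $r$ with $\alpha=1$. The following problem is CLS-hard: given a rational data set in $\mathbb R^3$, an integer $1/\gamma$ in unary and a rational $\eta>0$ in binary, find $\theta\in\mathcal D$ with $\|r(\theta)\|\le\eta$.*

Hence no method runs in time polynomial in the size of the data, $1/\gamma$ and $\log(1/\eta)$, unless every problem in CLS can be solved in polynomial time.

## 3 Making the criterion imitate a polynomial

A *pair potential of size at most $s$* is a function
$$V(\theta)=\sum_{i<j}\psi_{ij}(\theta_i-\theta_j),$$
where the $\psi_{ij}$ are polynomials of degree at most 4 whose nonconstant coefficients lie in $[-s,s]$.

Every polynomial of degree at most 2 that is invariant under translations along $\mathbf 1$ is a pair potential. Indeed, if $S$ is symmetric with $S\mathbf 1=0$, then $\theta^\top S\theta=-\sum_{i<j}S_{ij}(\theta_i-\theta_j)^2$. If $\sum_il_i=0$, then $\sum_il_i\theta_i=\sum_il_i(\theta_i-\theta_1)$.

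Given $V$ and a data set, define the error
$$E(\theta):=Nf(\theta)-N(\bar\theta-\tfrac12)^2-V(\theta).$$

**Theorem 4.** *Let $V$ be a pair potential of size at most $10^{-4}/N$, and let $0<\gamma\le1/10$ and $0<\delta<1$. There is a data set in $\mathbb R^3$ with $M=\lceil\gamma^{-2}\rceil N(N-1)$ such that, for all $\theta\in[0,1]^N$ with $\|\theta\|_{\rm var}\le1/4$,*
$$\|\nabla E(\theta)\|_\infty\le c_0e^{-1/(10\gamma)}+\delta, \tag{4}$$
*where $c_0$ is absolute. If the $\psi_{ij}$ are quadratic and all inputs are rational, the data set is rational and computable in time polynomial in $N$, $1/\gamma$ and the input length.*

*For each integer $\nu\ge4$, there are $\gamma_\nu,c_\nu>0$, depending only on $\nu$, such that for $\gamma\le\gamma_\nu$ the data set can instead be chosen to satisfy, for the same $\theta$,*
$$\|\nabla E(\theta)\|_\infty\le c_\nu\big(\|\theta\|_{\rm var}/\gamma\big)^\nu+\delta. \tag{5}$$
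*In both cases the covariates have norm $O(N^3(N+\log(1/\delta)))$.*

### 3.1 Reduction to a quadrature problem

Let $J:=\lceil\gamma^{-2}\rceil$. For a list $B=(b_1,\dots,b_J)$, set
$$T_B(s):=\frac1J\sum_{j=1}^J\tanh\frac{s-b_j}{2\gamma}.$$
The weights are equal because all labelled points have the same mass. The next lemma is proved in Section A.2.

**Lemma 2.** *Let $a\in[1,2]$ and $\gamma\le1/10$. Let $p$ be a polynomial of degree at most 3 such that the coefficients of $p(s)-as$ are at most $4\cdot10^{-4}$ in absolute value. There is $B\in[-2,2]^J$ such that*
$$|T_B(s)-p(s)|\le c_0e^{-1/(10\gamma)}\qquad(|s|\le1/4).$$
*If $p$ is affine, one can take $b_j=p^{-1}(-1+(2j-1)/J)$. If $\nu\ge4$ and $\gamma\le\gamma_\nu$, there is also $B\in[-2,2]^J$ with $|T_B(s)-p(s)|\le c_\nu|s/\gamma|^\nu$ for all $s$.*

For each $i<j$, we apply the lemma to
$$p_{ij}(s):=\frac{2(N-1)}Ns-(N-1)\psi'_{ij}(s)$$
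and call the resulting list $B_{ij}$.

### 3.2 On building the data set

We now prove Theorem 4. Each labelled point will share its mass between essentially two unlabelled points. It has a twin with the opposite label that shares its mass in the opposite proportions. The marginal constraints then hold for every $\theta$, and no Sinkhorn scaling has to be computed. To make every pair of unlabelled points available, we use the classical neighborliness of the moment curve.

Let $R>2N+3$ be an integer and set $x'_n:=R(n,n^2,n^3)$. Index the labelled points by $m=(i,j,b,\epsilon)$, where $i<j$, $b$ runs through the list $B_{ij}$ and $\epsilon=\pm1$. Expand
$$\chi_m(t):=R(t-i)^2(t-j)^2+\epsilon b\,\frac{i+j-2t}{2(j-i)}=Rt^4+\sum_{l=0}^3\chi_{m,l}\,t^l,$$
and set
$$x_m:=-\frac1{2R}(\chi_{m,1},\chi_{m,2},\chi_{m,3}),\qquad y_m:=\frac{1+\epsilon}2 .$$
Fix $\theta\in[0,1]^N$. Up to terms depending only on $m$ or only on $n$, which do not affect the optimal coupling, $C(\theta)_{mn}$ equals
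$$\widetilde C_{mn}:=\chi_m(n)-\epsilon\theta_n .$$
Let $P^*$ be the matrix whose row $m=(i,j,b,\epsilon)$ vanishes except for
$$P^*_{mi}:=\frac1{2M}\Big(1+\epsilon\tanh\frac{\theta_i-\theta_j-b}{2\gamma}\Big),\qquad P^*_{mj}:=\frac1M-P^*_{mi}.$$

- The matrix $P^*$ is a coupling.

  Proof: Each row sums to $1/M$. Two twins together give mass $1/M$ to each of their two columns. Every column therefore sums to $(N-1)J/M=1/N$.

- In entrywise $\ell^1$ norm, both $\widehat P_\theta-P^*$ and $\widehat Q_\theta-I/N$ are at most $2(2Ne^{-R'})^{1/2}$, where $R':=R-2N-3$.

  Proof: Let $P^\circ$ be $e^{-\widetilde C/\gamma}$ with each row rescaled to mass $1/M$. On couplings, the entropic objective is $\gamma\,\mathrm{KL}(\cdot\,|P^\circ)$ plus a constant. Since $\widetilde C_{mj}-\widetilde C_{mi}=\epsilon(\theta_i-\theta_j-b)$, row $m$ of $P^*$ is row $m$ of $P^\circ$ restricted to $\{i,j\}$ and rescaled. Moreover $\widetilde C_{mi}\le2$, whereas $\widetilde C_{mn}\ge R-2N-1$ for $n\notin\{i,j\}$. Thus
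  $$\mathrm{KL}(\widehat P_\theta|P^\circ)\le\mathrm{KL}(P^*|P^\circ)\le\log(1+Ne^{-R'/\gamma})\le Ne^{-R'} .$$
  Pinsker's inequality gives the first bound. The same argument gives the second, because $C'(\theta)$ is zero on the diagonal and at least $R'$ off it.

- For a suitable $R=O(N+\log(1/\delta))$, inequality (4), respectively (5), holds.

  Proof: Choose $R$ so that $8N(2Ne^{-R'})^{1/2}\le\delta$. By (1) and the previous step, $N\partial_nf(\theta)$ is within $\delta$ of
  $$2\theta_n-1-\frac1{N-1}\Big[\sum_{j>n}T_{B_{nj}}(\theta_n-\theta_j)-\sum_{i<n}T_{B_{in}}(\theta_i-\theta_n)\Big].$$
  Replacing every $T_{B_{ij}}$ by $p_{ij}$ costs at most the error in Lemma 2. The expression then becomes
  $$2\theta_n-1-2(\theta_n-\bar\theta)+\partial_nV=\partial_n\big[N(\bar\theta-\tfrac12)^2+V\big].$$

The claims about norms and computability follow from the explicit formulas. This proves Theorem 4. □

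## 4 Slowing down iPiano

### 4.1 A train of gears

We need a polynomial with a valley of length about $2^h$ along which the slope never falls much below $2^{-h}$. As in the Chebyshev–Rosenbrock example (Jarre, 2013), we penalize departures from the orbit of an angle-doubling map. We use a map of the plane that attracts to the unit circle, because its derivative has norm close to 2 on a whole neighborhood of that circle. This is what makes the slope match the length.

Identify $\mathbb R^2$ with $\mathbb C$ and let
$$U(w):=w^2(2-|w|^2).$$
Since $4st=(s+t)^2-(s-t)^2$, the map $U$ is computed by a straight-line program in which each instruction is an affine function of earlier variables or the square of one of them. Fix such a program.

Given an integer $h$, form variables $z_1,\dots,z_D$ and instructions $G_i(z_1,\dots,z_{i-1})$, $i\ge2$, as follows. The variable $z_1$ is free. The pair $w_0:=(z_2,z_3)$ has instructions $G_2=1$ and $G_3=z_1$. Next come $h$ copies of the program, where copy $j$ reads $w_{j-1}$ and its two output variables form $w_j$. Finally, we allow $O(h)$ idle variables with $G_i=0$. Thus $D=O(h)$. Define
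$$\Psi(z):=\sum_{i=2}^D\big(z_i-G_i(z)\big)^2-\frac{z_1}{h^2},$$
$$\mathcal T:=\big\{z:\ |z_1|\le h^{-1/2}\ \text{ and }\ |z_i-G_i(z)|\le1/h\ \text{ for all } i\ge2\big\}.$$
Let $z^*$ be the exact run with $z_1=0$. At $z^*$, all $w_j$ equal 1 and $\Psi=0$. The next lemma is proved in Section A.3.

**Lemma 3.** *There is an absolute constant $A$ such that, for all large $h$:*

*(i) $\|z-z^*\|_\infty\le A$ on $\mathcal T$;*

*(ii) $\|\nabla\Psi\|\ge2^{-h}/(Ah^2)$ on $\mathcal T$;*

*(iii) every path in $\mathcal T$ from $z^*$ to $\{|z_1|=h^{-1/2}\}$ has length at least $2^h/(4\sqrt h)$.*

### 4.2 On turning the gears into data

We prove Theorem 1. Throughout, $h$ is large. We choose $\gamma$ and a scale $\lambda$ as follows.

- In case (a), take $\gamma:=1/(11h)$ and $\lambda:=\kappa/(4(A+3))$.
- In case (b), fix $\nu\ge12$ with $8/(\nu-4)<\varepsilon$, set $\gamma(\varepsilon):=\min(\gamma_\nu,1/10)$, and take $\lambda:=3^{-h/(\nu-4)}$.

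Let $N:=2D$, with enough idle variables that $N\ge\alpha(2+8/\gamma)/(1-\beta)$. Then $N=O(h)$. Lemma 1 gives $\omega\ge(1-\beta)/2$ and $F(\theta^0)-\min F\le3$.

Index the unlabelled points by $\pm1,\dots,\pm D$ and introduce coordinates $(\bar\theta,\zeta,u)$ through
$$\theta_{\pm i}=\bar\theta+\lambda(u_i\pm\zeta_i),\qquad \sum_{i=1}^Du_i=0,\qquad z:=z^*+\zeta .$$
In these coordinates, $\|\Pi\theta\|^2=2\lambda^2(\|\zeta\|^2+\|u\|^2)$. Let
$$\mathcal B:=\{\theta:\|\theta-\kappa\mathbf 1\|_\infty\le(A+3)\lambda\}.$$
Points of $\mathcal B$ satisfy $\|\theta\|_{\rm var}\le1/4$ and lie in the cube, at distance at least $3\kappa/4$ from its boundary. The argument has five steps.

- There is a pair potential $W$ of size $O(h\lambda^{-4})$ such that $W(\theta^0)=0$ and, on $\mathcal B$,
  $$W(\theta)\ge\Psi(z)+\|u\|^2,\qquad\|\nabla W(\theta)\|\ge\frac{\|\nabla\Psi(z)\|}{2\lambda}. \tag{6}$$

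  Proof: As a polynomial in $\zeta$, $\Psi$ is a sum of $O(h)$ bounded multiples of monomials $\zeta_i^l$ ($l\le4$), $\zeta_i\zeta_j$ and $\zeta_i\zeta_j^2$. Put $\zeta_{-i}:=-\zeta_i$ and $u_{-i}:=u_i$. We have $2\zeta_i=\zeta_i-\zeta_{-i}$, as well as
  $$4st=(s+t)^2-(s-t)^2,\qquad 6st^2=(s+t)^3+(s-t)^3-2s^3 .$$
  So $\Psi$ is a sum of $O(h)$ terms $\psi(\zeta_i-\zeta_j)$, with signed indices $i\ne j$ and polynomials $\psi$ of degree at most 4 with bounded coefficients. Replace each term by
  $$\tfrac12\psi\Big(\frac{\theta_i-\theta_j}\lambda\Big)+\tfrac12\psi\Big(\frac{\theta_{-j}-\theta_{-i}}\lambda\Big)=\tfrac12\sum_\pm\psi\big(\zeta_i-\zeta_j\pm(u_i-u_j)\big).$$
  The result is $\Psi(z)+\mathcal R(\zeta,u)$, where every monomial of $\mathcal R$ is at least quadratic in $u$. On $\mathcal B$, the entries of $\zeta$ and $u$ are bounded. Hence $|\mathcal R|\le\Lambda\|u\|^2$ and $\|\nabla\mathcal R\|\le\Lambda\|u\|$ there, for some $1\le\Lambda=O(h)$.

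  Set $W:=\Psi+\mathcal R+2\Lambda\|u\|^2$. The last term is a translation-invariant quadratic form in $\theta$, so $W$ is a pair potential of the stated size. The first inequality in (6) is immediate. Differentiating along $u$ and along $\zeta$ shows that the gradient of $W$ in $(\zeta,u)$ has norm at least
  $$\max\{3\Lambda\|u\|,\ \|\nabla\Psi\|-\Lambda\|u\|\}\ge\tfrac34\|\nabla\Psi\| .$$
  Dividing by $\sqrt2\lambda$ gives the second inequality.

- With $\sigma:=\lambda^4h^{-3}$, there is a data set in $\mathbb R^3$ such that
  $$Nf=N(\bar\theta-\tfrac12)^2+\sigma W+E,\qquad\|\nabla E\|_\infty=O(\lambda^43^{-h})\ \text{ on }\mathcal B. \tag{7}$$

  Proof: The size of $\sigma W$ is $O(h^{-2})\le10^{-4}/N$. Apply Theorem 4 with $\delta=\lambda^43^{-h}$. In case (a), use (4) and $e^{-1.1h}\le3^{-h}$; then $M=O(h^4)$. In case (b), use (5) and $\lambda^\nu=\lambda^43^{-h}$; then $M=O(h^2)$. The covariates have norm $O(h^4)$.

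- Any path that starts at $\theta^0$ and stays in $\{F\le F(\theta^0)\}$ satisfies $\theta\in\mathcal B$ and $z\in\mathcal T$ as long as its length is less than $\ell_h:=\lambda2^h/(4\sqrt h)$.

  Proof: For both forms of $g_\tau$, the choice of $\tau$ ensures that $(\bar\theta-\frac12)^2+g_\tau(\theta)$ exceeds its value at $\theta^0$ by at least $(\bar\theta-\kappa)^2$. Suppose that $\theta\in\mathcal B$, $F(\theta)\le F(\theta^0)$ and $|z_1|\le h^{-1/2}$. Then (6) and (7) give
  $$\frac N\sigma(\bar\theta-\kappa)^2+\|u\|^2+\sum_{i\ge2}(z_i-G_i(z))^2\le h^{-5/2}+O(h^43^{-h})\le h^{-2}.$$
  Hence $z\in\mathcal T$, $\|u\|\le1$ and $|\bar\theta-\kappa|\le\lambda$. By Lemma 3(i), $\|\theta-\kappa\mathbf 1\|_\infty\le(A+2)\lambda$, so $\theta$ is interior to $\mathcal B$. By continuity, the path keeps $\theta\in\mathcal B$ and $z\in\mathcal T$ until $|z_1|$ first reaches $h^{-1/2}$. By Lemma 3(iii), this takes length at least $\ell_h$.

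- If $\theta\in\mathcal B$ and $z\in\mathcal T$, then
  $$\|r(\theta)\|\gtrsim\lambda^3h^{-6}2^{-h}. \tag{8}$$

  Proof: By (6), (7) and Lemma 3(ii),
  $$N\|\Pi\nabla f\|\ge\sigma\|\nabla W\|-\|\nabla E\|\gtrsim\lambda^3h^{-5}2^{-h}.$$
  Let $\theta^+:=\theta-r(\theta)$. If $\theta^+$ is on the boundary of the cube, then $\|r(\theta)\|\ge3\kappa/4$. Otherwise $\partial g_\tau(\theta^+)\subset\mathbb R\mathbf 1$, so $\Pi r(\theta)=\alpha\Pi\nabla f(\theta)$. Both cases give (8).

- The iterates satisfy the conclusions of Theorem 1.

  Proof: By Lemma 1, the third step applies to the polygonal line through the iterates. By (2) and the Cauchy–Schwarz inequality,
  $$\Big(\sum_{k\le K}d_k\Big)^2\le\frac{6\alpha K}{1-\beta}.$$
  Thus (8) holds at $\theta^0,\dots,\theta^K$ whenever
  $$K<K_h:=\frac{(1-\beta)\lambda^24^h}{96\,\alpha h}.$$
  In both cases $K_h\gtrsim3^h$ and $K_h=O(K_{h-1})$. Given a large $K$, choose $h$ with $K_{h-1}\le K<K_h$. Then $3^h=O(K)$, and
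  $$\min_{k\le K}\|r(\theta^k)\|^2\gtrsim\lambda^6h^{-12}4^{-h}\gtrsim\frac{\lambda^8}{h^{13}K}.$$
  In case (a), $\lambda$ is constant. In case (b), $\lambda^8\gtrsim K^{-8/(\nu-4)}$. This gives both lower bounds.

  Finally, (2) implies $r(\theta^k)\to0$. So (8) eventually fails, and the total length is at least $\ell_h\ge2^{\Omega(N)}$. □

## 5 On computing a critical point by other means

We prove Theorem 3. By (Ghosh and Hollender, 2024, Theorem 3), the following problem is CLS-complete. One is given a symmetric rational $N\times N$ matrix $S$ and $\varepsilon>0$ in binary. One must find $\xi$ in the standard simplex such that, for some real $t$,
$$(S\xi)_i\ge t-\varepsilon\ \text{ for all } i,\qquad (S\xi)_i\le t+\varepsilon\ \text{ whenever }\xi_i>0. \tag{9}$$
We may assume $N\ge2$, $|S_{ij}|\le1$ and $\varepsilon\le1$. Set
$$\sigma:=\frac{10^{-6}}N,\qquad \eta:=\frac{\sigma\varepsilon}{10N},\qquad\xi(\theta):=4\Pi\theta+\frac{\mathbf 1}N,\qquad V(\theta):=\frac\sigma2\,\xi(\theta)^\top S\,\xi(\theta).$$
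Then $V$ is a quadratic pair potential of size at most $32\sigma$. Let $\tilde f:=(\bar\theta-\frac12)^2+V/N$, so that
$$N\nabla\tilde f(\theta)=(2\bar\theta-1)\mathbf 1+4\sigma\Pi S\xi(\theta). \tag{10}$$

Here $\mathcal D=\{\theta\ge0:\sum_n\theta_n\le1/4\}$. On this set, $\|\theta\|_{\rm var}\le1/4$, $\bar\theta\le1/8$ and $\|\xi(\theta)\|_1\le3$. In particular, all entries of (10) are at most $-1/2$. Theorem 4, with an integer $1/\gamma=O(\log(1/\eta))$, produces in polynomial time a data set for which $\|\nabla f-\nabla\tilde f\|\le\eta$ on $\mathcal D$.

Suppose that $\theta\in\mathcal D$ satisfies $\|r(\theta)\|\le\eta$. Compute the projection $\theta^+$ of $\theta-\nabla\tilde f(\theta)$ onto $\mathcal D$, which takes polynomial time. Projections are nonexpansive, so $\|\theta^+-\theta\|\le2\eta$.

The point $\theta^+$ minimizes $\langle v,\cdot\rangle$ on $\mathcal D$, where $v:=\nabla\tilde f(\theta)+\theta^+-\theta$. All entries of $v$ are negative. Therefore $\sum_n\theta_n^+=1/4$, and $\theta^+$ is supported where $v$ is smallest. In particular, $\xi^+:=4\theta^+=\xi(\theta^+)$ lies in the standard simplex.

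By (10), up to a multiple of $\mathbf 1$, the vectors $S\xi^+$ and $Nv/(4\sigma)$ differ entrywise by at most
$$8\sqrt N\eta+\frac{N\eta}{2\sigma}\le\varepsilon .$$
Hence $\xi^+$ satisfies (9). □

## 6 Discussion

The bound $O(1/K)$ of (Nguyen et al., 2024) can be improved to $O(1/K^2)$ for data of fixed size. The constant must then grow faster than any polynomial in the size, even at a small fixed $\gamma$. With a constant polynomial in the size, no exponent larger than 1 is valid for all $\gamma$. Sharper smoothness estimates cannot change this, since $L$ and the initial gap are bounded in Theorem 1.

The obstruction lies in the criterion. The third and fourth steps of Section 4.2 apply to every path in the initial sublevel set, whichever method produces it.

These are worst-case statements. The data are designed, their diameter grows polylogarithmically, and the starting point is a constant vector. Like the convergence analysis of (Nguyen et al., 2024), Theorems 1 and 2 concern full-batch iPiano. They do not cover the mini-batch implementation with its randomly perturbed start, and they make no claim about the drought data.

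Three questions remain. First, the critical size is only located between $(\log K)^{1/4}$ and $(\log K)^4$. Second, we do not know whether a single fixed $\gamma$ allows a lower bound $K^{-1-o(1)}$. Third, Theorem 3 uses a small budget and a variable $\gamma$, and we have not proved it for fixed $\gamma$ or for $\tau$ proportional to $N$.

## A Appendix: proving the lemmas and the upper bound

### A.1 The function $f$ is smooth and iPiano descends

We prove Lemma 1. The descent estimate follows (Ochs et al., 2014).

- The function $f$ is analytic, varies by at most 2 on the cube, and admits $L=(2+8/\gamma)/N$.

  Proof: By (1), $|\partial_nf|\le2/N$ on the cube, which bounds the variation. The optimal coupling for a cost $C$ is the unique coupling of the form
  $$P_{ij}=\exp(a_i+b_j-C_{ij}/\gamma). \tag{11}$$
  The Jacobian of the marginal equations in $(a,b)$ is the matrix of the form $\sum P_{ij}(\dot a_i+\dot b_j)^2$. It is positive definite modulo $(\mathbf 1,-\mathbf 1)$, so $P$ is analytic in $C$. Along a curve of costs,
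  $$\dot P_{ij}=P_{ij}(\dot a_i+\dot b_j-\dot C_{ij}/\gamma),\qquad\dot P\mathbf 1=0,\qquad\dot P^\top\mathbf 1=0. \tag{12}$$
  These equations say that $-\gamma\dot P/P$ is the projection of $\dot C$, in $L^2(P)$, onto the orthogonal complement of the matrices $(a_i+b_j)$. They therefore determine $\dot P$, and
  $$-\gamma^{-1}\sum P_{ij}\dot C_{ij}^2\le\langle\dot P,\dot C\rangle\le0 .$$
  The second derivative of $\mathcal W_\gamma$ along the curve is $\langle P,\ddot C\rangle+\langle\dot P,\dot C\rangle$.

  Move $\theta$ along a line at unit speed within the cube. For $C(\theta)$, we have $\langle P,\ddot C\rangle=2/N$ and $\sum P\dot C^2\le4/N$. For $C'(\theta)$, these quantities lie in $[0,8/N]$ and $[0,16/N]$. Thus $-(2+4/\gamma)/N\le\ddot f\le(2+8/\gamma)/N$.

- Inequalities (2) hold, and the polygonal line stays in $\{F\le F(\theta^0)\}$.

  Proof: Let $\Delta:=\theta^{k+1}-\theta^k$. By definition of the proximal map,
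  $$\big(\beta(\theta^k-\theta^{k-1})-\Delta\big)/\alpha-\nabla f(\theta^k)\in\partial g_\tau(\theta^{k+1}). \tag{13}$$
  Convexity of $g_\tau$ and smoothness of $f$ give, for $s\in[0,1]$,
  $$F(\theta^k+s\Delta)\le F(\theta^k)+\frac s\alpha(\beta d_kd_{k+1}-d_{k+1}^2)+\frac{Ls^2}2d_{k+1}^2 .$$
  At $s=1$, the right-hand side is at most $H_k-(\omega+\beta/2)d_{k+1}^2/\alpha$. This is the first inequality in (2). The right-hand side is convex in $s$ and at most $H_k$ at both ends, so it is at most $H_k\le F(\theta^0)$ throughout. The second inequality in (2) holds because the proximal map is nonexpansive. □

### A.2 Averages of hyperbolic tangents reproduce cubic polynomials

We prove Lemma 2. Let $q:=p-\pi^2\gamma^2p''/6$. The coefficients of $q(s)-as$ are at most $10^{-3}$ in absolute value. On the complex disc $|b|\le2$, we thus have $|q(b)-ab|\le0.015$ and $|q'(b)-a|\le0.017$.

For $|u|<3/2$, the map $b\mapsto b-(q(b)-u)/a$ is a contraction of this disc. Its fixed point $b(u)$ is a holomorphic inverse of $q$. It is real and increasing for real $u$, and satisfies $|b(u)-u/a|\le0.015$ and $|b'(u)|\le1.1$. Set
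$$u_j:=-1+\frac{2j-1}J,\qquad b_j:=b(u_j),\qquad\phi(u):=\tanh\frac{s-b(u)}{2\gamma},$$
where $|s|\le1/4$.

- It holds that $T_B(s)=\frac12\int_{-1}^1\phi+O(e^{-1/(5\gamma)})$.

  Proof: We use the classical contour argument for equispaced quadrature (Trefethen and Weideman, 2014). On the rectangle $|\mathrm{Re}\,u|\le1$, $|\mathrm{Im}\,u|\le\gamma$, the argument of $\tanh$ has imaginary part at most $0.55<\pi/4$ in absolute value. So $\phi$ is holomorphic there and $|\phi|\le1$. On the vertical sides, $|\mathrm{Re}(s-b(u))|\ge1/5$, whence $|\mathrm{Im}\,\phi|\le2e^{-1/(5\gamma)}$.

  Let $\rho(u):=(1+e^{-\mathrm i\pi J(u+1)})^{-1}$. Its poles in the rectangle are the $u_j$, each with residue $1/(\mathrm i\pi J)$. It satisfies $\rho(u)=1-\overline{\rho(\bar u)}$. Apply the residue theorem to $\phi\rho$, and use this identity on the lower half of the boundary. We obtain
  $$\frac2J\sum_j\phi(u_j)-\int_{-1}^1\phi=2\,\mathrm{Re}\int_\Gamma\phi\rho\,du,$$
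  where $\Gamma$ is the upper half of the boundary. On the top side, $|\rho|\le1/(e^{\pi/\gamma}-1)$. On the vertical sides, $\rho\in(0,1)$ and $du$ is imaginary, so only $\mathrm{Im}\,\phi$ contributes.

- It holds that $\frac12\int_{-1}^1\phi=p(s)+O(e^{-1/(10\gamma)})$.

  Proof: Let $Z$ be a standard logistic variable. It is symmetric, has variance $\pi^2/3$, and satisfies $\mathbb E\,\mathrm{sign}(t-\gamma Z)=\tanh(t/(2\gamma))$. Hence $\frac12\int\phi=\mathbb E\,\tilde q(s-\gamma Z)$, where
  $$\tilde q(t):=\frac12\int_{-1}^1\mathrm{sign}(t-b(u))\,du .$$
  The function $\tilde q$ is bounded by 1 and equals $q$ on $[b(-1),b(1)]\supset[-0.485,0.485]$. So $\tilde q(s-\gamma Z)=q(s-\gamma Z)$ unless $|Z|\ge1/(5\gamma)$, an event of probability at most $2e^{-1/(5\gamma)}$. By the Cauchy–Schwarz inequality, replacing $\tilde q$ by $q$ costs $O(e^{-1/(10\gamma)})$. Finally, since $q$ has degree at most 3,
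  $$\mathbb E\,q(s-\gamma Z)=q(s)+\frac{\pi^2\gamma^2}6q''(s)=p(s).$$

- If $\gamma$ is small enough in terms of $\nu$, moving $\nu$ nodes makes $T_B-p$ vanish to order $\nu$ at 0.

  Proof: Let $e(t):=J\,(T_B-p)(\gamma t)$. On $[-1,1]$, the previous steps give $|e|=O(Je^{-1/(10\gamma)})$. Also $|e^{(\nu)}|=O_\nu(J)$, because $p^{(\nu)}=0$. By the Landau–Kolmogorov interpolation inequality, $e(0),\dots,e^{(\nu-1)}(0)$ tend to 0 as $\gamma\to0$, uniformly in $p$ and $a$.

  Consecutive nodes are at most $2.2\gamma^2$ apart. For small $\gamma$, we can therefore select $\nu$ nodes $\gamma t_1,\dots,\gamma t_\nu$ with $t_l=l+O(\gamma)$. Their contribution to the above derivatives is
  $$\Theta(t_1,\dots,t_\nu):=\Big(2^{-i}\sum_{l=1}^\nu\tanh^{(i)}(-t_l/2)\Big)_{0\le i<\nu}.$$
  Now $\tanh^{(i+1)}$ equals $1-\tanh^2$ times a polynomial in $\tanh$ of degree exactly $i$. Up to invertible row operations and column scalings, the Jacobian of $\Theta$ at $(1,\dots,\nu)$ is thus a Vandermonde matrix with distinct nodes. So $\Theta$, which does not depend on $\gamma$, is a diffeomorphism near that point. For $\gamma\le\gamma_\nu$, a small displacement of the $t_l$ cancels all $\nu$ derivatives and keeps the nodes in $[-2,2]$.

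The first two steps prove the first bound of Lemma 2. After the third step, Taylor's formula and $|(T_B-p)^{(\nu)}|=O_\nu(\gamma^{-\nu})$ give the second. □

### A.3 The valley of $\Psi$ is long and nowhere too flat

We prove Lemma 3. Let $z\in\mathcal T$. All implied constants are absolute.

- It holds that $|w_j|=1+O(1/h)$ uniformly in $j$, and (i) holds.

  Proof: The program for $U$ is fixed. So there is a constant $c$ such that, if $|w_{j-1}|\le2$, each variable of copy $j$ is within $c/h$ of its value in the exact run from $w_{j-1}$. Near the unit circle, $|U(w)|=1-(1-|w|^2)^2$.

  Put $c':=2c+3$. The bound $\big||w_j|-1\big|\le c'/h$ holds for $j=0$, since $z_1^2\le1/h$. If it holds for $j-1$, then for large $h$
  $$\big||w_j|-1\big|\le 9c'^2/h^2+2c/h\le c'/h .$$
  It thus holds for all $j$, and all variables are bounded.

- Statement (ii) holds.

  Proof: Define $X\in\mathbb R^D$ by $X_1:=1$ and $X_i:=\sum_{l<i}\partial_lG_i(z)X_l$. The derivative of each $z_i-G_i(z)$ along $X$ is zero, so
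  $$\langle\nabla\Psi(z),X\rangle=-h^{-2}.$$
  Let $X^{(j)}\in\mathbb R^2$ be the part of $X$ attached to $w_j$. The entries of $X$ in copy $j$ are obtained from $X^{(j-1)}$ by a matrix that is a fixed polynomial function of $w_{j-1}$ and of the variables of that copy. On an exact run, its two output rows form the Jacobian $\mathrm DU(w_{j-1})$. By the first step, this matrix is bounded and
  $$X^{(j)}=\big(\mathrm DU(w_{j-1})+O(1/h)\big)X^{(j-1)}.$$
  On the unit circle, $\mathrm DU$ has singular values 2 and 0. Hence $\|X^{(j)}\|\le(2+O(1/h))^j=O(2^j)$ for $j\le h$. Summing over the copies gives $\|X\|=O(2^h)$, and (ii) follows after enlarging $A$.

- Statement (iii) holds.

  Proof: Along the path, choose continuous arguments $\varphi_j$ of $w_j$ that vanish at $z^*$. Near the unit circle $U$ doubles arguments, so $\varphi_j-2\varphi_{j-1}$ is within $O(1/h)$ of $2\pi\mathbb Z$. By continuity, it is $O(1/h)$. Likewise $\varphi_0=\arctan z_1+O(1/h)$. Therefore
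  $$\varphi_h=2^h\big(\arctan z_1+O(1/h)\big).$$
  At the end of the path, $|\varphi_h|\ge2^h/(2\sqrt h)$. Since $|w_h|\ge1/2$ throughout, $w_h$ alone travels a length of at least $2^h/(4\sqrt h)$. □

### A.4 The squared residual is $O(1/K^2)$ at fixed size

We prove Theorem 2. We first bound the measure of the near-critical values, in the spirit of (Yomdin, 1983). The device of following a curve of constrained extrema, and counting its intersections with hyperplanes, comes from (D'Acunto and Kurdyka, 2021).

#### A.4.1 Near-critical values are rare

We use the following consequence of Khovanskii's theorem (Khovanskii, 1991; see also Gabrielov and Vorobjov, 2004, Section 3). *The common zero set in $\mathbb R^s$ of finitely many polynomials of bounded degree in $t_1,\dots,t_s,e^{t_1},\dots,e^{t_s}$ has at most $\exp(O(s^2))$ connected components, whatever their real coefficients.*

Call a set *simple* if it is a coordinate projection of such a zero set with $s=O((M+N)^2)$. Simple sets have at most $\mathcal N_0=\exp(O((M+N)^4))$ components. Inequalities can be used in their description, since $t\ge0$ and $t>0$ mean that $t=t'^2$ and $tt'^2=1$, respectively, for some $t'$. So can $\nabla f(\theta)$ and $\nabla^2f(\theta)v$. Indeed, it suffices to add the unknowns of (11) and (12) for both couplings, including the exponents in (11), and to use (1).

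The polytope $\mathcal D$ is the disjoint union of at most $2\cdot3^N$ relatively open faces $\Phi$. On $\mathcal D$, $F$ equals $f$ plus a linear function. Let $Y_\Phi$ be the gradient of $F$ along $\Phi$, and let $Y'_\Phi$ be the gradient of $\|Y_\Phi\|^2$ along $\Phi$. Define
$$\mathcal Z_\varepsilon:=\bigcup_\Phi\{\theta\in\Phi:\|Y_\Phi(\theta)\|\le\varepsilon\}.$$
This set is compact, because passing to a subface can only decrease the norm of the gradient. Put $\mathcal N:=4N3^N\mathcal N_0$.

- For every $\varepsilon>0$, $F(\mathcal Z_\varepsilon)$ is a union of at most $\mathcal N$ intervals of total length at most $\mathcal N\varepsilon$.

  Proof: Each set in the union defining $\mathcal Z_\varepsilon$ is simple, which bounds the number of intervals.

  For $\xi\in\mathbb R^N$, let $\xi_\Phi$ be its projection onto the direction space of $\Phi$. For each face of positive dimension, consider the simple sets
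  $$\{(\theta,\mu)\in\Phi\times\mathbb R:\ \mu Y_\Phi=\xi_\Phi\},$$
  $$\{(\theta,\mu,\mu')\in\Phi\times\mathbb R^2:\ \mu Y_\Phi+\mu'Y'_\Phi=\xi_\Phi,\ \|Y_\Phi\|^2=\varepsilon^2\}.$$
  By the theorems of Sard and Fubini, almost every $(\xi,\varepsilon)$ has two properties. First, all these sets are smooth curves, possibly empty. Second, for almost every $v$ and on every face, $v$ is a regular value of $F$ and $(v,\varepsilon^2)$ is a regular value of $(F,\|Y_\Phi\|^2)$. Fix such a pair $(\xi,\varepsilon)$.

  Let $v\in F(\mathcal Z_\varepsilon)$ be such a regular value, and maximize $\langle\xi,\cdot\rangle$ on the compact set $\mathcal Z_\varepsilon\cap\{F=v\}$. The maximizer lies in a face of positive dimension. By the Lagrange multiplier rule, it lifts to the first curve of that face if $\|Y_\Phi\|<\varepsilon$, and to the second otherwise. Summing over all the curves $\Sigma$, the measure of $F(\mathcal Z_\varepsilon)$ is thus at most
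  $$\sum_\Sigma\int_{\Sigma\cap\{\|Y_\Phi\|\le\varepsilon\}}|dF|\le\varepsilon\sum_\Sigma\sum_n\int_\Sigma|d\theta_n|=\varepsilon\sum_\Sigma\sum_n\int_0^1\mathrm{card}\big(\Sigma\cap\{\theta_n=t\}\big)\,dt .$$
  For almost every $t$, the last intersection is discrete. It is also simple, so it has at most $\mathcal N_0$ points. This proves the bound for almost every $\varepsilon$. Monotonicity of $\mathcal Z_\varepsilon$ extends it to every $\varepsilon>0$.

#### A.4.2 Long steps are few

For $k\ge2$, put $\bar d_k:=\max(d_k,d_{k-1})\le\sqrt N$. By (13) and $L\le2/\alpha$, the function $F$ has a subgradient of norm at most $4\bar d_k/\alpha$ at $\theta^k$. Its projection along the face containing $\theta^k$ is $Y_\Phi(\theta^k)$. Hence $\theta^k\in\mathcal Z_{4\bar d_k/\alpha}$. Moreover, (2) gives $H_{k-2}-H_k\ge\omega\bar d_k^2/\alpha$.

Fix $\varepsilon\le2\sqrt N$ and consider the indices $k$ with $\varepsilon/2<\bar d_k\le\varepsilon$. Their values $H_k$ lie in
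$$F(\mathcal Z_{4\varepsilon/\alpha})+[0,\varepsilon^2/(2\alpha)].$$
This set consists of at most $\mathcal N$ intervals of total length at most $\mathcal N(4\varepsilon+\varepsilon^2/2)/\alpha$. Values attached to distinct indices of the same parity are at least $\omega\varepsilon^2/(4\alpha)$ apart. So the number of these indices is at most
$$2\mathcal N\Big(1+\frac{16/\varepsilon+2}\omega\Big)=O\Big(\frac{\mathcal N\sqrt N}{\omega\varepsilon}\Big).$$

Summing over dyadic scales, only $O(\mathcal N\sqrt N/(\omega\varepsilon))$ indices satisfy $\bar d_k>\varepsilon$. Some $k\in\{2,\dots,K+1\}$ therefore has $\bar d_k=O(\mathcal N\sqrt N/(\omega K))$. Since $d_k\le\bar d_k$ and $\|r(\theta^{k-1})\|\le2\bar d_k$, Theorem 2 follows. □

#### A.4.3 The exponent 2 is optimal

Take $M=N=2$, identical covariates, labels 0 and 1, and the constraint with $\tau=2$. Both couplings are explicit. With $s:=\theta_1-\theta_2$, formula (1) gives
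$$\partial_1f+\partial_2f=2\bar\theta-1,\qquad\partial_2f-\partial_1f=\tanh\frac s{2\gamma}-s\tanh\frac{s^2}{2\gamma}.$$
For $\gamma\ge1$ and $s\in[1/4,1/2]$, the second quantity is positive, of order $1/\gamma$, and at most $1/(4\gamma)$.

Fix $\alpha<2(1-\beta)$, take $\gamma:=\alpha K/(1-\beta)$ with $K$ large, and start from $(5/8,3/8)$. By Lemma 1, the margin $\omega$ stays bounded away from 0. The mean remains $1/2$, and $s$ increases by at most $\alpha/(4\gamma(1-\beta))=1/(4K)$ per iteration. Thus $s\in[1/4,1/2]$ for $K$ iterations, and $\min_{k\le K}\|r(\theta^k)\|^2\asymp K^{-2}$.
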